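\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{mainthm}{Main Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\one}{\mathbf 1}
\newcommand{\avg}{\frac1N\sum_{i}}

\title{Deterministic limits of approximate Nash equilibria in $N$-player stochastic games with singular controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the deterministic large-population limits of approximate closed-loop Nash equilibria for a class of $N$-player games with singular controls. The states are one-dimensional, with independent noises of volatility $\sigma>0$. The pairwise interactions are Lipschitz, bounded in the drift and nonnegative in the cost. Strategies may depend on the paths of all states. Their velocity is at most $\theta_N\to\infty$, and $\theta_N=\infty$ gives controls of finite variation. Except in one boundary case, the set of limits depends on the velocities only through $\tau=\lim 2\sigma^2\log N/\theta_N^2$. (i) If $\tau$ exceeds the horizon $T$, the limits are exactly the equilibria of the mean field game (MFG) with controls of finite variation. (ii) If $\tau<T$ and the population can make a player's running cost arbitrarily large, the limits are exactly the flows that are MFG equilibria during the last $\tau$ units of time. (iii) If the population cannot do so, the limits are characterized by a one-player problem in which the continuation cost obeys a gradient constraint and stays between two value functions. For convolution costs with positive Fourier transform and no interaction in the drift, all approximate equilibria converge to the MFG equilibrium if and only if $\tau\ge T$. The critical velocity is then $\sigma\sqrt{2\log N/T}$.
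\end{abstract}

\section{Introduction}

Mean field games (MFGs), introduced in \cite{LL,HMC}, serve as a substitute for games with many players. Two statements are needed to justify the substitution. The first is that an MFG equilibrium yields approximate Nash equilibria (NEs) of the $N$-player games. The second is that approximate NEs have no other limits. For closed-loop strategies with values in a fixed compact set and nondegenerate idiosyncratic noise, the second statement was proved by Lacker \cite{La}, and extended in \cite{LLF,Dj}. Convergence of exact NEs had been obtained earlier from the master equation \cite{CDLL}.

For singular controls, Cao, Guo and Lee \cite{CGL} studied the first statement, both for controls of bounded velocity $\theta$ and for controls of finite variation. They end by asking what becomes of the second. We answer this question for deterministic limits of approximate closed-loop NEs, as $N$ and $\theta$ tend to infinity together.

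{\bf MFGs and monitoring with singular controls.}
The velocity bound restricts how fast a player can move. It also restricts what the others can learn about her. Suppose that she is told to move at full speed $\theta$ and instead stays put for a time $\ell$. An obedient player produces such a path with probability about $\exp(-\theta^2\ell/2\sigma^2)$. Among $N$ obedient players, this becomes unlikely to happen to anyone only when
\[\ell>\tau_N:=\frac{2\sigma^2\log N}{\theta^2}.\]
A collective punishment that is not to be set off by mistake must therefore wait for a time $\tau_N$. For fixed $\theta$ this delay tends to infinity. For controls of finite variation it is zero.

{\bf Our work.}
We show that $\tau=\lim\tau_N$ determines the set of deterministic limits. The model is that of \cite{CGL}, including the interaction in the drift. We assume Lipschitz data, a bounded drift, a nonnegative running cost and positive control costs. The Main Theorem uses neither convexity nor monotonicity, and it gives necessary and sufficient conditions.

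If $\tau>T$, the limits are the MFG equilibria. If $\tau<T$, the answer depends on whether the running cost $f_0(x,y)$ is bounded in the position $y$ of the other players. If it is unbounded, the limits are the flows that are MFG equilibria after time $T-\tau$, with no condition before that time. In particular, every flow with integrable first moment is then a limit for the game of finite variation. If it is bounded, the limits are the solutions of a new equilibrium problem, which we call $\tau$-equilibria. This problem keeps the gradient constraint of singular control, but drops the requirement that a player act only where the constraint binds. In its place, her continuation cost must not exceed what she can secure by deviating and being punished $\tau$ units of time later. The one case left out is $\tau=T$ with $f_0$ unbounded in $y$.

Theorem \ref{critical} applies this to monotone convolution costs without interaction in the drift. It identifies the critical velocity, with its constant, and does not assume that limits are deterministic. All the results concern approximate NEs. The ones that we construct are path dependent and rely on threats, and we do not claim that they are subgame perfect.

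{\bf Other related work.}
Existence for MFGs with singular controls is treated in \cite{FH,DH}, and explicit models with their approximate NEs in \cite{GX,CDF}. The passage from bounded velocity to finite variation for open-loop NEs and fixed $N$ is in \cite{DF}. Back and Paulsen \cite{BP} showed that closed-loop and open-loop equilibria of singular control games can be very different. Cardaliaguet and Rainer \cite{CR} obtained limits that are not MFG equilibria in an ergodic game; see also \cite{Erg}. For repeated games, the effect of population size on monitoring is studied in \cite{FLP,SW}.

Several of our tools are borrowed. The orthogonality of the likelihood ratios of different players is Lacker's idea \cite{La}. We combine it with the truncation used for channel resolvability \cite{HV}. Describing equilibria by continuation values and their sensitivity to the noise goes back to \cite{APS,Sa}, and minmax threats in stochastic differential games to \cite{BCR}. The delay $\tau$, the resulting characterization, and the mechanism that attains the delay are, to our knowledge, new.

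\section{Problem formulations and main results}

Fix $T,\sigma>0$. Let $\mathcal P_1$ be the set of probability measures $m$ on $\R$ with $|m|:=\int|y|\,m(dy)<\infty$, and let $D^1$ be the first Wasserstein metric. Let $\mathcal M$ be the set of Borel flows $\mu:[0,T]\to\mathcal P_1$ with $\int_0^T|\mu_t|dt<\infty$, identified when equal a.e. It carries the metric
\[d(\mu,\mu')=\int_0^TD^1(\mu_t,\mu'_t)\,dt.\]
Given $\gamma_1,\gamma_2>0$, $z\in\R$ and a pair $a=(a^+,a^-)$, write
\[c(z)=\gamma_1z^++\gamma_2z^-,\qquad [a]=a^+-a^-,\qquad \gamma\cdot a=\gamma_1a^++\gamma_2a^-.\]
Filtrations satisfy the usual conditions. The time set includes an instant $0-$ that precedes any jump at time $0$, and $X^*=\sup_t|X_t|$.

\subsection{Problems of $N$-player stochastic games and MFGs}

{\bf The $N$-player games.}
A \emph{control} is a pair $\xi=(\xi^+,\xi^-)$ of adapted, nondecreasing, c\`adl\`ag processes with $\xi_{0-}=0$. Its \emph{fuel} is $|\xi|=\xi_T^++\xi_T^-$. It has \emph{velocity at most} $\theta<\infty$ if $\xi_0=0$ and both components are $\theta$-Lipschitz. The value $\theta=\infty$ means no restriction. Using a \emph{rate} $\beta$ means that $d\xi^\pm=\beta^\pm dt$. Put
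\[b(x,m)=\int b_0(x,y)\,m(dy),\qquad f(x,m)=\int f_0(x,y)\,m(dy).\]
The initial states $X^i_{0-}$ are i.i.d.\ with law $\lambda$, and
\begin{equation}\label{game}
\begin{aligned}
dX^i_t&=b(X^i_t,m^N_t)\,dt+\sigma\,dW^i_t+d[\xi^i_t],\qquad m^N_t=\frac1N\sum_j\delta_{X^j_t},\\
J^i&=\E\Big[\int_0^Tf(X^i_t,m^N_t)\,dt+\gamma\cdot\xi^i_T\Big].
\end{aligned}
\end{equation}
All controls have velocity at most $\theta_N\in(0,\infty]$. A \emph{strategy} is a Borel nonanticipative map from the path of $(X^1,\dots,X^N)$ to a control. A \emph{play} is a weak solution of \eqref{game}.

\begin{definition}[Admissible profile]
A profile of strategies is \emph{admissible} if it comes with a play in which everyone follows her strategy, such that:
\begin{itemize}
\item[(i)] every martingale of the filtration $(\F_t)$ generated by this play is a function of the initial states plus a stochastic integral against $(W^1,\dots,W^N)$;
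\item[(ii)] if one player switches at a stopping time, possibly $0-$, to a strategy of bounded velocity, there is a corresponding play, with unchanged law up to that time.
\end{itemize}
\end{definition}

By Girsanov's theorem, every profile of bounded velocity is admissible and its play is unique in law. So (i) and (ii) matter only when $\theta_N=\infty$, where they exclude ill-posed profiles. Condition (i) holds for any strong solution.

\begin{definition}[$\epsilon$-Nash equilibrium]
An admissible profile is an \emph{$\epsilon$-NE} if $J^i<\infty$ and $J^i\le J'+\epsilon$ for every $i$, where $J'$ is the cost of player $i$ in any play in which all the others follow their strategies.
\end{definition}

When $\theta_N<\infty$ this is the usual closed-loop notion. Indeed, projecting the deviator's rates on the filtration of the states changes neither the law of the states nor her cost. By the mimicking theorem \cite{BS}, it also includes the Markovian $\epsilon$-NEs; compare \cite[Proposition 2.6]{LLF}.

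Let $\mathcal L$ be the set of $\mu\in\mathcal M$ for which there are $\epsilon_N\to0$ and $\epsilon_N$-NEs with $\E\, d(m^N,\mu)\to0$.

{\bf The MFG with controls of finite variation.}
Fix $\mu\in\mathcal M$. A control started from $(t,\nu)$ lives on some filtered space with a Brownian motion $W$. Its state and cost are
\begin{equation}\label{one}
dX_u=b(X_u,\mu_u)\,du+\sigma\,dW_u+d[\xi_u],\quad X_{t-}\sim\nu,\qquad \E\Big[\int_t^Tf(X_u,\mu_u)\,du+\gamma\cdot\xi_T\Big].
\end{equation}
Here $\xi_{t-}=0$ and $X_{t-}$ is $\F_t$-measurable. Let $v(t,x)$ be the infimum of the costs from $(t,\delta_x)$. We call $\mu$ an \emph{MFG equilibrium from $(t,\nu)$} if some control from $(t,\nu)$ has cost $\int v(t,x)\nu(dx)$ and satisfies $\Law(X_u)=\mu_u$ for a.e.\ $u\in[t,T]$.

{\bf The MFG with delayed punishment.}
A \emph{pursuit rule} $r$ starting at $s$ consists of times $s=s_0<\dots<s_l=T$ and Borel maps $r_j$ from $\R$ to a finite set of finitely supported probability measures. The rule with $s=T$ is called \emph{empty}. For $t\le s$, let $v^r(t,x)$ be the value of \eqref{one} when $\mu_u$ is replaced by $r_j(X_{s_j})$ for $u\in(s_j,s_{j+1}]$. Define
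\[V(t,x;s)=\sup_{r\text{ starting at }s}v^r(t,x),\qquad w_\tau(t,x)=V\big(t,x;(t+\tau)\wedge T\big).\]
Thus $w_\tau$ is the value for a player who faces $\mu$ for a time $\tau$ and a hostile population afterwards. Both $v$ and $w_\tau$ depend on $\mu$, and they agree for $t\ge T-\tau$.

\begin{definition}[$\tau$-equilibrium]\label{contract}
An \emph{$\eta$-contract} for $\mu$ consists of a control from $(0,\lambda)$ with $\E|\xi|<\infty$, its state $X$, and a process
\[Y_t=Y_{0-}-\int_0^tf(X_u,\mu_u)\,du-\gamma\cdot\xi_t+\sigma\int_0^tZ_u\,dW_u+M_t.\]
Here $Y_{0-}$ is $\F_0$-measurable, $Z$ is progressively measurable, and $M$ is a continuous local martingale with $M_0=0$ and $\langle M,W\rangle=0$. We require that:
\begin{itemize}
\item[(i)] $-\gamma_1\le Z\le\gamma_2$;
\item[(ii)] $v(t,X_t)-\eta\le Y_t\le w_\tau(t,X_t)+\eta$ for all $t$, including $0-$, outside an event $\mathcal B$ with $\E[(1+X^*)\one_{\mathcal B}]\le\eta$;
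\item[(iii)] $d(\Law(X_\cdot),\mu)\le\eta$.
\end{itemize}
The flow $\mu$ is a \emph{$\tau$-equilibrium} if it has an $\eta$-contract for every $\eta>0$.
\end{definition}

The process $Y$ is the player's continuation cost. Condition (i) rules out gains from a slow extra push, which the others cannot tell from noise. The upper bound in (ii) rules out gains from open disobedience.

\subsection{Main results}

We make the following assumptions.
\begin{itemize}
\item[(A1).] $b_0$ is bounded and Lipschitz, $f_0$ is nonnegative and Lipschitz, $\gamma_1,\gamma_2>0$, and $\lambda$ has a finite second moment.
\item[(A2).] $\theta_N\to\infty$, and $\tau=\lim_N2\sigma^2\log N/\theta_N^2$ exists in $[0,\infty]$.
\end{itemize}
Put $\bar f(x)=\sup_yf_0(x,y)$. Under (A1), either $\bar f$ is finite and Lipschitz or $\bar f\equiv\infty$.

\begin{mainthm}
Assume \emph{(A1)--(A2)}, and let $\mu\in\mathcal M$.
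\begin{itemize}
\item[a).] Suppose that $\bar f<\infty$. Then $\mu\in\mathcal L$ if and only if $\mu$ is a $\tau$-equilibrium.
\item[b).] Suppose that $\bar f\equiv\infty$ and $\tau<T$. Then $\mu\in\mathcal L$ if and only if $\mu$ is an MFG equilibrium from $(t,\mu_t)$ for a.e.\ $t\in(T-\tau,T)$. In particular $\mathcal L=\mathcal M$ when $\tau=0$.
\item[c).] Suppose that $\tau>T$, or that $\tau=T$ and $\bar f<\infty$. Then $\mu\in\mathcal L$ if and only if $\mu$ is an MFG equilibrium from $(0,\lambda)$.
\end{itemize}
The ``only if'' parts also hold for limits along subsequences.
\end{mainthm}

The second result concerns a standard class of strictly monotone games.
\begin{itemize}
\item[(A3).] $b_0(x,y)=b_0(x)$ and $f_0(x,y)=g(x)+\psi(x-y)$. Here $\psi(z)=\int e^{\mathrm i\omega z}\hat\psi(\omega)\,d\omega$, with $\hat\psi$ positive, even and integrable.
\end{itemize}
Write $\langle m,m'\rangle=\iint\psi(x-y)\,m(dx)m'(dy)$, and let $\|\cdot\|_\psi$ be the associated norm on signed measures.

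\begin{theorem}\label{critical}
Assume \emph{(A1)--(A3)}. There is a unique MFG equilibrium $\mu^*$ from $(0,\lambda)$.
\begin{itemize}
\item[a).] If $\tau\ge T$, then $\E\int_0^T\|m^N_t-\mu^*_t\|_\psi^2\,dt\to0$ for every sequence of $\epsilon_N$-NEs with $\epsilon_N\to0$.
\item[b).] If $\tau<T$, then $\mathcal L$ contains a continuum of flows.
\end{itemize}
\end{theorem}

\section{Derivation of the Main Theorem}

We first study the one-player problems. We then derive the necessary conditions, and finally construct equilibria. Throughout, (A1)--(A2) hold and $\mu\in\mathcal M$ is fixed. The constants $C$ depend only on the data and on $\mu$, unless stated otherwise.

\subsection{Control problems}

An \emph{environment} is a progressively measurable $\mathcal P_1$-valued process $m$ that replaces $\mu$ in \eqref{one}. Suppose that $X$ is the state of a control in the environment $m$. Adding the rate $b(X,m)-b(X,m')$ to this control produces the same state $X$ in the environment $m'$. The cost increases by at most $C\int D^1(m_u,m'_u)du$. We call this operation \emph{compensation}.

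For a rule $r$ starting at $s$, and $t\le t'\le s$,
\begin{gather}
v^r(t,x)\le c(z)+v^r(t,x+z),\label{lip}\\
-C\sqrt{t'-t}\le v^r(t,x)-v^r(t',x)\le C\sqrt{t'-t}+C\int_t^{t'}(1+|x|+|\mu_u|)\,du.\label{time}
\end{gather}
For \eqref{lip}, add an initial jump. For the lower bound in \eqref{time}, replace the motion on $[t,t']$ by a jump at $t'$. For the upper bound, do nothing until $t'$ and then jump back to $x$. The same inequalities hold for $v$, and for $V$ when it is finite. A function of $x$ satisfying \eqref{lip} is called \emph{$c$-Lipschitz}.

\begin{lemma}\label{approx}
\emph{(a)} Take a control from $(t,\nu)$, $\nu\in\mathcal P_1$, with finite cost, and let $\eta>0$. There is a bounded Borel feedback rate $\beta(u,x)$ that costs at most $\eta$ more, and whose flow of laws on $[t,T]$ is within $\eta$ of the original one in the metric $d$. Its state equation has a unique strong solution.

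\emph{(b)} Take controls from $(t,\nu_n)$ with bounded costs, where $\nu_n\to\nu$ weakly. There is a control from $(t,\nu)$ whose cost is at most the lower limit of these costs. Along a subsequence, the laws of the states converge weakly to those of its state at a.e.\ time.
\end{lemma}
\begin{proof}
(a) Truncate $\xi^\pm$ at a high level, and average over a short backward time window. The rates become bounded, the fuel does not increase, and the state changes little in $L^1(du\otimes P)$. Now replace the net rate by its conditional expectation given $X_u$. This preserves the one-time laws by the mimicking theorem \cite[Corollary 3.7]{BS}, and does not raise the cost because $c$ is convex. Strong solvability is Zvonkin's theorem \cite{Zv}.

(b) This is the usual compactness argument; compare \cite{HS}. The laws of $(X_{t-},W,d\xi^+,d\xi^-)$ are tight, with the weak topology on finite measures. In a Skorokhod representation, the controls converge at a.e.\ time, and so do the states by Gronwall's inequality. Independence of the future increments of $W$ from the past passes to the limit. Fatou's lemma gives the cost bound.
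\end{proof}

Let $V^+(t,x;s)$ be the upper value of the punishment game. It is the infimum, over bounded Borel rates $\beta(u,X|_{[t,u]},m_u)$, of the supremum of the cost over all weak solutions from $(t,x)$ and all environments equal to $\mu$ before $s$.

\begin{proposition}\label{value}
If $\bar f<\infty$ or $s=T$, then $V=V^+\le C(1+|x|)$. If $\bar f<\infty$, then $V$ is jointly continuous in $(t,x,s)$.
\end{proposition}
\begin{proof}
Any bounded $\beta$ can be played against any pursuit rule, so $V\le V^+$. Doing nothing gives the growth bound.

For the reverse inequality, take a partition $t=t_0<\dots<t_n=T$ that contains $s$ and has mesh $H\le1$. Define
\[I\varphi(x)=\min_z\{c(z)+\varphi(x+z)\},\qquad P_j\varphi(x)=\sup_m\E\Big[\int_{t_j}^{t_{j+1}}f(X_u,m_u)du+\varphi(X_{t_{j+1}})\Big].\]
In $P_j$ the state is uncontrolled and starts from $x$, and $m=\mu$ if $t_j<s$. Put $u_n=0$ and $u_j=IP_ju_{j+1}$. These functions are nonnegative and $c$-Lipschitz.

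Step 1. We show that $V^+\le u_0(x)$. At time $t_j$ the player selects a minimizer $z$ in the definition of $u_j(X_{t_j})$, so that $|z|\le C(1+|X_{t_j}|)$. She moves by $z$ at speed $K$, stopping at $t_{j+1}$ if she has not finished. Compare her state with the uncontrolled state from $X_{t_j}+z$ in the same environment. This shows that her expected cost on the period, plus the expectation of $u_{j+1}(X_{t_{j+1}})$, exceeds $u_j(X_{t_j})$ by at most $C'z^2/K$, where $C'$ depends on the partition. The second moments are bounded uniformly in $K$ and in the environment. Sum over $j$ and let $K\to\infty$.

Step 2. Fix a dense sequence of finitely supported measures in $\mathcal P_1$. For $t_j\ge s$, define $P^l_j$ by restricting $m$ to be constant on each of $2^l$ equal subperiods, with values among the first $l$ terms of the sequence. For $t_j<s$, put $P^l_j=P_j$. The operator $P_j^l$ is given by discrete dynamic programming. Adapted step processes are dense in measure, so $P_j^l\varphi\uparrow P_j\varphi$ for Lipschitz $\varphi\ge0$. Define $u_j^l$ using $P_j^l$. Backward induction, Dini's theorem and the coercivity of $c$ give $u_j^l\uparrow u_j$.

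Step 3. The maximizers in the discrete dynamic programming form a pursuit rule $r$. Two uncontrolled states in the same environment keep their order, and within a period their distance grows by a factor at most $e^{CH}$. Hence every intermediate value function $\varphi$ satisfies $\varphi(x)\le(1+CH)c(z)+\varphi(x+z)$.

Take any control, and a subperiod $(u,u']$ with value functions $\varphi_u,\varphi_{u'}$. Comparison with the uncontrolled state from $X_u$ gives
\[\varphi_u(X_u)\le\E\Big[\int_u^{u'}f\,dt+(1+CH)\,\gamma\cdot(\xi_{u'}-\xi_u)+\varphi_{u'}(X_{u'})\,\Big|\,\F_u\Big].\]
Sum these inequalities, using $u_j^l\le P_j^lu_{j+1}^l$, and using that $u_0^l$ is $c$-Lipschitz for the initial jump. We obtain $u_0^l(x)\le(1+CH)v^r(t,x)$. So $V^+\le(1+CH)V$, and $H$ is arbitrary.

Finally let $\bar f<\infty$ and $s<s'$. Clearly $V^+(t,x;s')\le V^+(t,x;s)$. A nearly optimal rate for $s'$ has $\E X^*\le C(1+|x|)$. Compensating it on $[s,s')$, and using that $b$ is bounded and $f\le\bar f$, gives
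\[V^+(t,x;s)\le V^+(t,x;s')+C(1+|x|)(s'-s).\]
Together with \eqref{lip} and \eqref{time}, this proves continuity.
\end{proof}

\begin{corollary}\label{secure}
Let $\ell\in[0,T]$, with $\ell=T$ if $\bar f\equiv\infty$, and let $\eta,R>0$. There is a way of playing, of bounded velocity and depending only on the observed $X$ and $m$, with the following property. In any environment $m$, if it is started at a stopping time $\rho$ with $|X_\rho|\le R$, its conditional cost is at most
\[w_\ell(\rho,X_\rho)+\eta+C\,\E\Big[\int_\rho^{(\rho+\ell)\wedge T}D^1(m_u,\mu_u)\,du\,\Big|\,\F_\rho\Big].\]
\end{corollary}
\begin{proof}
Take grids of mesh $\delta$ in $[0,T]$ and in $[-R,R]$. Do nothing until the first grid time $t'>\rho$. Let $x'$ be the grid point nearest to $X_\rho$, and put $s'=t'\vee((t'-\delta+\ell)\wedge T)$. Let $\beta$ be $\delta$-optimal for $V^+(t',x';s')$. Only finitely many such $\beta$ are needed.

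Put $X'=X-X_{t'}+x'$. Let $m'=\mu$ on $[t',s')$ and $m'=m$ afterwards. Use the rate $\beta(u,X',m'_u)+b(X',m')-b(X,m)$. Then $X'$ is a solution for $\beta$ in the environment $m'$. The costs of $X$ and $X'$ differ by at most $C|X_{t'}-x'|+C\int_{t'}^{s'}D^1(m_u,\mu_u)du$. By Proposition \ref{value} and \eqref{time}, the claim holds for small $\delta$.
\end{proof}

\subsection{Necessary conditions in the $N$-player games}

The first lemma says that a deviation shorter than $\tau$ cannot, on average over the players, affect the population.

\begin{lemma}\label{hide}
Let $\ell\le T$ and $0<\ell<\tau$, and let $P$ be the law of the states under any profile. Let $Q^i$ be their law when player $i$ switches at a stopping time $\rho_i$ to a strategy of velocity at most $K$, where $K$ does not depend on $N$. Put $\rho_i'=(\rho_i+\ell)\wedge T$, and let $\zeta^i$ be the density of $Q^i$ with respect to $P$ on $\F_{\rho_i'}$.

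Let $H^i$ be a $Q^i$-martingale with $|H^i|\le1$, equal to $H^i_0$ plus a stochastic integral against the Brownian motion of player $i$. Then, for some $c_1>0$ and all large $N$,
\begin{equation}\label{hide1}
\E\Big|\avg\big(\zeta^iH^i_{\rho_i'}-H^i_0\big)\Big|\le5N^{-c_1}.
\end{equation}
Moreover,
\begin{equation}\label{hide2}
\avg\E^{Q^i}\int_{\rho_i}^{\rho_i'}D^1(m^N_t,\mu_t)\,dt\le\E\,d(m^N,\mu)+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Since $\tau>0$, we have $\theta_N=O(\sqrt{\log N})$. Choose $c_0\in(0,\frac12)$ with
\[\frac{(\theta_N+K)^2\ell}{2\sigma^2}\le(1-2c_0)\log N\quad\text{for large }N.\]
The density process $\zeta^i_t$, stopped at $\rho'_i$, is a stochastic exponential in $W^i$. Under $Q^i$ we have $\log\zeta^i=L+\frac12\langle L\rangle$, where $L$ is a martingale and $\frac12\langle L\rangle\le(1-2c_0)\log N$. So $\zeta^i$ reaches $N^{1-c_0}$ only if $L$ reaches $c_0\log N$. By the exponential martingale inequality, this has $Q^i$-probability at most $N^{-c_0^2/4}$.

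Stop the $P$-martingale $\zeta^iH^i$ at $\rho_i'$ or when $\zeta^i$ reaches $N^{1-c_0}$, whichever comes first. This changes its terminal value by at most $2N^{-c_0^2/4}$ in $L^1(P)$. The stopped martingales have second moments at most $N^{1-c_0}$. They are orthogonal, because the $i$th is driven by $W^i$ alone. The increment of their average therefore has second moment at most $N^{-c_0}$. This proves \eqref{hide1}.

Put $G=d(m^N,\mu)$ and $\bar\zeta=\avg\zeta^i$. The left side of \eqref{hide2} is at most $\E[\bar\zeta G]$, and
\[\E\big[|\bar\zeta-1|G\big]\le\big(\E|\bar\zeta-1|\big)^{1/2}\big(\E[(\bar\zeta+1)G^2]\big)^{1/2}.\]
Under $P$ and under each $\zeta^iP$, all drifts are $O(\theta_N)$. So the last factor is $O(\theta_N)$. Now apply \eqref{hide1} with $H^i=1$.
\end{proof}

For the rest of this subsection, take $\epsilon_N$-NEs with $\epsilon_N\to0$ and $\E G\to0$, where $G=d(m^N,\mu)$. The sequence may be indexed by any infinite set of $N$. Let $Y^i_t$ be the conditional expectation, given $\F_t$, of the cost of player $i$ after $t$. Let $Y^i_{0-}$ be that of her total cost given the initial states. Let $I$ be an independent uniform index in $\{1,\dots,N\}$, which we add to $\F_0$. Then $\Law(X^I_t)=\E m^N_t$, so that $d(\Law(X^I_\cdot),\mu)\le\E G\to0$.

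\begin{proposition}\label{tail}
For a.e.\ $t\in(0,T)$ with $t>T-\tau$, the flow $\mu$ is an MFG equilibrium from $(t,\mu_t)$. Under the hypothesis of part c) of the Main Theorem, it is an MFG equilibrium from $(0,\lambda)$.
\end{proposition}
\begin{proof}
Along a subsequence, $\Law(X^I_t)\to\mu_t$ in $\mathcal P_1$ for a.e.\ $t$. Fix such a $t>T-\tau$. Let player $i$ switch at time $t$ to the strategy of Corollary \ref{secure} with $\ell=T$ if $|X^i_t|\le R$, and to doing nothing otherwise. The NE property and \eqref{hide2}, applied with $\ell=T-t$, give
\[\E Y^I_t\le\E v(t,X^I_t)+\eta+C\,\E\big[(1+|X^I_t|)\one_{\{|X^I_t|>R\}}\big]+o(1).\]
Hence $\limsup\E Y^I_t\le\int v(t,x)\mu_t(dx)$. By compensation, $X^I$ is the state of a control in \eqref{one} with cost at most $\E Y^I_t+C\E G$. Lemma \ref{approx}(b) gives the first claim.

If $\tau>T$, the same argument applies at time $0-$. If $\tau=T$ and $\bar f<\infty$, apply it at $0-$ with $\ell<T$ in both Corollary \ref{secure} and Lemma \ref{hide}. Then let $\ell\uparrow T$, using Proposition \ref{value}.
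\end{proof}

\begin{proposition}\label{necessary}
If $\bar f<\infty$, then $\mu$ is a $\tau$-equilibrium.
\end{proposition}
\begin{proof}
Comparison with doing nothing gives $J^i\le C$, and hence $\E|\xi^i|\le C$.

Step 1. We show that
\begin{equation}\label{corridor}
\sup_t\ \mathrm{dist}\big(Y^I_t,\,[v(t,X^I_t),w_\tau(t,X^I_t)]\big)\to0\quad\text{in probability}.
\end{equation}
Compensation gives $Y^i_t\ge v(t,X^i_t)-C\E[G|\F_t]$. The lower bound then follows from Doob's maximal inequality.

For the upper bound fix $\eta$ and $R$. Let $\rho_i$ be the first time, possibly $0-$, at which $|X^i_t|<R$ and $Y^i_t>w_\tau(t,X^i_t)+3\eta$. If $\tau>0$, choose $\ell\in(0,\tau\wedge T)$ such that $w_\ell\le w_\tau+\eta$ on $[0,T]\times[-R,R]$. If $\tau=0$, take $\ell=0$. Let player $i$ switch at $\rho_i$ to the strategy of Corollary \ref{secure}. Her gain is at least
\[\eta P(\rho_i\le T)-C\,\E^{Q^i}\int_{\rho_i}^{\rho'_i}D^1(m^N_t,\mu_t)\,dt,\]
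where the last term is absent if $\ell=0$. The gain is also at most $\epsilon_N$. By \eqref{hide2}, $P(\rho_I\le T)\to0$. Since $\E(X^I)^*\le C$, this proves \eqref{corridor}.

Step 2. Let $K^i_t$ be the conditional expectation of the total cost of player $i$. Write $dK^i=\sigma\sum_jZ^{ij}dW^j$. Fix $\eta>0$, and let $A$ be the set of times at which $Z^{ii}$ is at distance more than $\eta$ from $[-\gamma_1,\gamma_2]$. We claim that its Lebesgue measure satisfies $\E|A|\to0$, uniformly in $i$.

If $\theta_N=\infty$, put $A'=A$. Otherwise let $A'$ be the part of $A$ on which both rates of $\xi^i$ are at most $\theta_N-1$, so that $\E|A\setminus A'|\le C/(\theta_N-1)$. Put $\beta=-\mathrm{sign}(Z^{ii})\one_{A'}$. Let $Q$ be the measure under which $W^i$ acquires the drift $\beta/\sigma$. Under $Q$ we have a play in which player $i$ adds the rate $\beta$ to her strategy.

The process $K^i-\int Z^{ii}\beta\,dt$ is a nonnegative local $Q$-martingale, hence a supermartingale. So her new cost is at most
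\[J^i+\E^Q\int_0^T\big(Z^{ii}\beta+c(\beta)\big)dt\le J^i-\eta\,\E^Q|A'|.\]
Thus $\E^Q|A'|\le\epsilon_N/\eta$. Since $dP/dQ$ is bounded in $L^2(Q)$, the claim follows. We now let $\eta=\eta_N\to0$ so slowly that $\E|A|\to0$ still holds.

Step 3. We extract a contract from player $I$. Let $W'$ be an independent Brownian motion, and put
\[\widehat W=\int\one_{A^c}dW^I+\int\one_A\,dW',\qquad M=\sigma\int\one_AZ^{II}dW^I+\sigma\sum_{j\ne I}\int Z^{Ij}dW^j.\]
Then $\widehat W$ is a Brownian motion, $\langle M,\widehat W\rangle=0$, and $\E\sup_t|\widehat W_t-W^I_t|^2\to0$. Let $Z$ be the projection of $\one_{A^c}Z^{II}$ on $[-\gamma_1,\gamma_2]$.

Fix a large $R_0$. Since $\int_{R_0}^{R_0^2}P(|\xi^I|>R)\,dR\le C$, there is $R_N\in[R_0,R_0^2]$ with
\[R_N\,P(|\xi^I|>R_N)\le C/\log R_0.\]
Put $\xi^\pm=\xi^{I\pm}\wedge R_N$. Define $X$ and $Y$ as in Definition \ref{contract} from $(\widehat W,\xi,Z,M)$, with initial values $X^I_{0-}$ and $Y^I_{0-}$.

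On $\{|\xi^I|\le R_N\}$, Gronwall's inequality gives $(X-X^I)^*\to0$ in $L^1$. On the same event $(Y-Y^I)^*\to0$ in probability, because $|Z-Z^{II}|\le\eta_N$ off $A$. Everywhere, $X^*\le|X_{0-}|+C+\sigma\widehat W^*+R_N$. So for any fixed tolerance in Definition \ref{contract}(ii), the exceptional event satisfies, by \eqref{corridor},
\[\limsup_N\E[(1+X^*)\one_{\mathcal B}]\le C/\log R_0.\]
Finally, the variables $X^I_t$ are uniformly integrable for $dt\otimes P$, since their laws converge in $\mathcal M$. Hence $\limsup_Nd(\Law(X_\cdot),\mu)\to0$ as $R_0\to\infty$. Taking $R_0$ and then $N$ large gives an $\eta$-contract for any prescribed $\eta$.
\end{proof}

\subsection{Enforcement in the $N$-player games}

We now describe one mechanism that serves for all three parts of the Main Theorem. A player is given finitely many instructions to jump. If she misses one, she is told to run at full speed for slightly longer than $\tau$. If she does not run, the population pursues her.

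A \emph{protocol} has times $0=t_0<\dots<t_n<T$, and we put $t_{-1}=0-$. Its inputs are an initial state $X_{0-}$, a c\`adl\`ag path $B$ with $B_{0-}=0$, and numbers $U_0,\dots,U_n\in[0,1]$. The \emph{data at step $k$} are $(X_{0-},B|_{[0,t_k]},U_0,\dots,U_k)$. The protocol specifies the following Borel functions of the inputs.
\begin{itemize}
\item A last step $\kappa\le n$ and bounded \emph{instructions} $a_k\in[0,\infty)^2$, $k\le\kappa$. The pair $a_k$ and the event $\{\kappa=k\}$ are determined by the data at step $k$.
\item A bounded rate $\beta_t$, which vanishes for $t\le t_\kappa$ and is determined by $X_{0-}$, $B|_{[0,t]}$ and $U_0,\dots,U_\kappa$.
\item Pursuit rules $r_k$ from a finite list, determined by the data at step $k$. Each $r_k$ is empty or starts in $(t_k+\tau,T)$.
\end{itemize}
The \emph{nominal state} is
\[\widehat X_t=X_{0-}+\int_0^t\big(b(\widehat X_u,\mu_u)+\beta_u\big)du+B_t+\sum_{k\le\kappa,\ t_k\le t}[a_k].\]
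Let $x_k=\widehat X_{t_k}-[a_k]$ be the position before the $k$th instruction. In the \emph{nominal run}, $X_{0-}\sim\lambda$, $B=\sigma W$, the $U_k$ are uniform, and all these inputs are independent. Let $\widehat J$ be the cost of the nominal run in \eqref{one}, and put $\hat d=d(\Law(\widehat X_\cdot),\mu)$. For any process $e$, write $\Delta_ke=e_{t_k}-e_{t_{k-1}}$.

\begin{lemma}\label{enforce}
For each protocol there are admissible profiles of velocity at most $\theta_N$, and numbers $\delta_N\to0$, such that
\[\E\,d(m^N,\mu)\le\hat d+o(1),\qquad J^i\le\widehat J+C\hat d+o(1).\]
Moreover, each deviation of player $i$ with finite cost $J'$ defines inputs $X^i_{0-}$, $B=\sigma W^i+e$, $(U_k)$, and a random index $k^*\le\kappa$, such that
\begin{equation}\label{lower}
J'+C\hat d+o(1)(1+J')\ge\E\Big[\sum_{k\le k^*}c(\Delta_ke)+\sum_{k<k^*}\gamma\cdot a_k+\int_0^{t_{k^*}}f(\widehat X_t,\mu_t)\,dt+\Psi\Big].
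\end{equation}
At each sample point, either $\Psi=v^{r_{k^*}}(t_{k^*},x_{k^*})$, or $k^*=\kappa$ and $\Psi=\gamma\cdot a_\kappa+v(t_\kappa,\widehat X_{t_\kappa})$.

The process $e$ is adapted, and $U_k$ and $\{k^*\le k\}$ are $\F_{t_k+3\delta_N}$-measurable. The variable $U_0$ is uniform and independent of $\F_0$. Outside an event of probability $o(1)$, each $U_k$ with $k\le k^*$ agrees with a uniform variable independent of $\F_{t_k}$. The terms $o(1)$ depend on the protocol, but not on $i$ or on the deviation.
\end{lemma}
\begin{proof}
Put $q=(\theta_N\wedge\log N)-2\|b_0\|_\infty$ and $\delta=\delta_N=q^{-1/2}$. Then $q\to\infty$ and $2\sigma^2\log N/q^2\to\tau$.

Step 1. \emph{The strategies.} Until a conviction occurs, player $j$ uses the compensating rate $b(X^j,\mu)-b(X^j,m^N)$ together with a \emph{protocol control} $\pi^j$, described below. Her inputs are $X^j_{0-}$ and
\[B^j_t=X^j_t-X^j_{0-}-\int_0^tb(X^j_u,\mu_u)\,du-[\pi^j_t],\qquad U^j_k=\Phi\Big(\frac{B^{j+1}_{t_k+\delta}-B^{j+1}_{t_k}}{\sigma\sqrt\delta}\Big).\]
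Here $\Phi$ is the standard normal distribution function, and indices are taken modulo $N$.

At step $k\le\kappa$, the control $\pi^j$ moves up by $a_k^+$ at constant speed during $(t_k+\delta,t_k+2\delta]$. It then moves down by $a_k^-$ during $(t_k+2\delta,t_k+3\delta]$. The player is \emph{flagged} at $t_k+3\delta$ if the displacement of $X^j$ in either window differs from the prescribed one by more than $\delta^{1/3}$. If she is never flagged, $\pi^j$ has the rate $\beta_{t-3\delta}$ after $t_\kappa+3\delta$.

A flagged player receives no further instructions. If $r_k$ is empty, $\pi^j$ stays constant. If $r_k$ starts at $s<T$, then $\pi^j$ has the rate $q$ until $s$ and is constant afterwards. She is \emph{convicted} at $s$ if $X^j_s-X^j_{t_k+3\delta}\le\sqrt q$.

At the first conviction, with ties broken by index, everyone else switches to carrying out the rule $r_k$ against the convicted player. When the rule calls for a measure $m$, player $l$ uses the rate $q(y_l-X^l)$, truncated at $\pm q$, where $y_l$ is the $(l-\frac12)/N$ quantile of $m$. The convicted player does nothing.

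The control $\pi^j$ depends on the paths with a positive delay. So $B^j$, $\pi^j$, flags and convictions are defined recursively for all state paths, including after a conviction. For large $N$ the velocity is at most $\theta_N$.

Step 2. \emph{Obedient players.} Before the first conviction, $B^j=\sigma W^j$ for every player $j$ who follows her strategy. She is flagged with probability $O(\exp(-c_0\delta^{-1/3}))$ for some $c_0>0$. This is $o(q^{-2})$, so flags have a vanishing effect on costs and on the first two moments.

For an obedient player to be convicted first, at some step $k$, it is necessary that
\[\sigma(W^j_s-W^j_{t_k+3\delta})\le-q(s-t_k-3\delta)+\|b_0\|_\infty T+\sqrt q.\]
Since $s-t_k>\tau$, this has probability at most $N^{-1-c_1}$ for some $c_1>0$. Let $\Omega_0$ be the union of these events over the obedient players, the steps and the list of rules. Then $P(\Omega_0)=O(N^{-c_1})$. Obedient players have velocity at most $\log N$, so their states and costs on $\Omega_0$ contribute $o(1)$ to the expectations below.

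Suppose that $j$ and $j+1$ are both obedient. Before the first conviction, $X^j$ then agrees with a process that is within $o(1)$ of a nominal run in $L^1(dt\otimes P)$. This run is a function of $(X^j_{0-},W^j,W^{j+1})$. The runs can be split into three families, each of which is i.i.d. The law of large numbers now gives the bounds on $\E\,d(m^N,\mu)$ and on $J^i$. The term $C\hat d$ accounts for compensation.

Step 3. \emph{The environment of a deviator.} Let player $i$ deviate, at cost $J'<\infty$. Then $\E|\xi^i|+\E(X^i)^*\le C(1+J')$. Let $k^*$ be the step at which she is flagged, or $\kappa$ if she is never flagged. If she is flagged, let $m^\circ$ be the environment given by $\mu$ followed by the rule $r_{k^*}$ applied to $X^i$. Otherwise let $m^\circ=\mu$. We claim that
\begin{equation}\label{env}
\E\,d(m^N,m^\circ)\le C\hat d+o(1)(1+J').
\end{equation}

Players $i$ and $i-1$ contribute $o(1)(1+J')$, because each has mass $1/N$. Before a conviction, the other players are covered by Step 2.

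After the conviction of $i$, apply It\^o's formula to $|X^l-y_l|^2$ on each of the finitely many periods of the rule. It shows that
\[q\,\E\int|X^l-y_l|\wedge|X^l-y_l|^2\,dt\]
is bounded, where the integral runs over the pursuit. So the empirical measure tracks the rule with error $o(1)$.

It remains to consider the event that $i$ is flagged with a nonempty rule but is not convicted. Then she has moved by $\sqrt q$, which has probability at most $C(1+J')/\sqrt q$. Off $\Omega_0$ there is no conviction on this event, and $d(\mu,m^\circ)$ is bounded by a constant that depends only on the protocol. This proves \eqref{env}.

Step 4. \emph{The cost of a deviator.} By compensation and \eqref{env}, $X^i$ is the state of a control $\tilde\xi$ in the environment $m^\circ$, whose cost is at most the left side of \eqref{lower}. Put $B=B^i$ and $e=B-\sigma W^i$. Up to time $t_{k^*}+3\delta$ we have $e=[\tilde\xi]-[\pi^i]$. Up to the same time, Gronwall's inequality shows that $X^i-\widehat X$ is $O(\delta)$ outside the intervals $[t_k,t_k+3\delta]$ and is bounded inside them. It also gives $X^i_{t_k}=x_k+O(\delta)$.

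Let $\omega$ be $\delta^{1/3}$ plus the modulus of continuity of $W^i$ at scale $3\delta$, so that $\E\omega\to0$. For $1\le k\le k^*$, she was not flagged at step $k-1$. Hence the increments of $[\tilde\xi]$ in the two windows of that step are $a_{k-1}^+$ and $-a_{k-1}^-$, up to $C\omega$. By subadditivity of $c$,
\[\gamma\cdot\Delta_k\tilde\xi\ge\gamma\cdot a_{k-1}+c(\Delta_ke)-C\omega.\]
Also $\gamma\cdot\tilde\xi_0\ge c(\Delta_0e)$.

Finally, condition on $\F_{t_{k^*}+3\delta}$. The remaining cost is at least $v^{r_{k^*}}$ if she is flagged, and at least $v$ otherwise, evaluated at the current time and state. Add the cost of the fuel used on $(t_{k^*},t_{k^*}+3\delta]$, and apply \eqref{lip} and \eqref{time}. The result is at least $\Psi-C\omega-o(1)(1+(X^i)^*)$. Summing proves \eqref{lower}.

The statements about $U_k$ hold because $B^{i+1}=\sigma W^{i+1}$ before the first conviction.
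\end{proof}

\subsection{Proof of the Main Theorem}

Propositions \ref{tail} and \ref{necessary} give all the ``only if'' parts. For the converse, it is enough to find, for each $\eta>0$, a protocol with the following two properties:
\begin{equation}\label{goal}
\hat d\le C\eta,\qquad\text{the right side of \eqref{lower} is at least }\widehat J-C\eta-o(1).
\end{equation}
Indeed, Lemma \ref{enforce} then gives $C\eta$-NEs with $\E\,d(m^N,\mu)\le C\eta$ for all large $N$. A diagonal argument concludes.

\begin{proof}[Proof of Main Theorem c)]
Take $n=\kappa=0$, $a_0=0$ and $r_0$ empty. Let $\beta$ be the rate obtained from Lemma \ref{approx}(a) applied to the equilibrium control, written as a function of $(X_{0-},B)$. Then $\hat d\le\eta$ and $\widehat J\le\int v(0,x)\lambda(dx)+\eta$. By \eqref{lip}, the right side of \eqref{lower} is at least $\int v(0,x)\lambda(dx)$.
\end{proof}

\begin{proof}[Proof of Main Theorem b)]
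Step 1. We find $t_*\in(0,T-\tau)$, $\nu\in\mathcal P_1$ and a bounded feedback rate from $(t_*,\nu)$ with two properties. Its cost is at most $\int v(t_*,x)\nu(dx)+\eta$, and its flow of laws is within $\eta$ of $\mu$ on $[t_*,T]$.

If $\tau=0$, take $t_*$ close to $T$, $\nu=\delta_0$ and the rate $0$. Otherwise put $t^\circ=T-\tau$. Since $|\mu_t|$ is integrable, there are $t'\downarrow t^\circ$ with $(t'-t^\circ)|\mu_{t'}|\to0$ such that $\mu$ is an MFG equilibrium from $(t',\mu_{t'})$. Take $t_*=2t^\circ-t'$ and $\nu=\mu_{t'}$. Do nothing until $t'$, jump back to the starting point, and then use the equilibrium control. By \eqref{time}, the errors in the cost and in the flow tend to zero. Now apply Lemma \ref{approx}(a).

Step 2. Choose $0=t_0<\dots<t_n=t_*$ with mesh at most $\eta^2$, and $\nu_k\in\mathcal P_1$, such that
\[\sum_{k<n}\int_{t_k}^{t_{k+1}}D^1(\nu_k,\mu_t)\,dt\le\eta.\]
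Put $\nu_n=\nu$ and $\kappa=n$. Let $\alpha_k$ be the instruction that moves $x_k$ to the $U_0$-quantile of $\nu_k$, truncated at a level $A$. Let $\beta$ be the rate from Step 1, written as a function of the $U_0$-quantile of $\nu$ and of the increments of $B$ after $t_*$. For large $A$ we have $\hat d\le C\eta$, and the nominal cost after $t_*$ is at most $\E v(t_*,\widehat X_{t_*})+C\eta$.

Define
\[S=\sum_{k\le n}\gamma\cdot\alpha_k+\int_0^{t_*}f(\widehat X_t,\mu_t)\,dt+v(t_*,\widehat X_{t_*}).\]
Choose $\Lambda$ with $\E(S-\Lambda)^+\le\eta$ in the nominal run. Take $a_k=\alpha_k$ for $k<n$, and obtain $a_n$ by adding $(\Lambda-S)^+/(\gamma_1+\gamma_2)$ to both components of $\alpha_n$. This leaves $\widehat X$ unchanged and gives $\widehat J\le\Lambda+C\eta$. In the second case for $\Psi$, the bracket in \eqref{lower} is at least $\Lambda$.

Step 3. Fix $s\in(t_*+\tau,T)$, and let every $r_k$ be the rule $r$ that calls for $\delta_y$ on $(s,T]$. Choose $R$ with $\Lambda P(|X_{0-}|+\sigma W^*>R)\le\eta$. Outside this event, either $\sum_{k\le k^*}c(\Delta_ke)\ge\Lambda$, or $x_{k^*}$ lies in a compact set that does not depend on $y$.

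Any control against $r$ costs at least $(T-s)(f_0(0,y)-C\E X^*)$. A control from a point of that compact set with cost at most $\Lambda$ has $\E X^*$ bounded independently of $y$. Since $\bar f\equiv\infty$, we can choose $y$ so that $v^r\ge\Lambda$ on that set. The right side of \eqref{lower} is then at least $\Lambda-\eta$, which proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Main Theorem a)]
Take an $\eta$-contract with $\eta<1$. Choose $R$ so large that $\E[(1+X^*)\one_{\mathcal B}]\le2\eta$ still holds after the event $\{X^*>R-1\}\cup\{|\xi|>R\}$ is added to $\mathcal B$. Let $h=T/(n+1)$ and $t_k=kh$. We write $o_h(1)$ for terms that vanish as $h\to0$, with the contract and $R$ fixed.

Step 1. \emph{Discretization.} Put $\alpha_k=\Delta_k\xi$. For $k\ge1$, let $z_k$ be the average of $Z$ over $[t_{k-1},t_k]$. Also for $k\ge1$, let $n_k$ be the increment of $M$ over this period, stopped when its absolute value reaches $\eta$. Put $z_{-1}=z_0=n_0=0$.

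Every bounded function of the increments of $W$ over a period is a constant plus a stochastic integral against $W$. Since $\langle M,W\rangle=0$, it follows that
\[\E\big[n_k\,\big|\,\F_{t_{k-1}}\vee\sigma(W_u,\,u\le t_k)\big]=0.\]
The increments of $W$ after $t_k$ are independent of $\F_{t_k}$. So we may apply the transfer theorem \cite[Theorem 6.10]{Ka} step by step. It represents $Y_{0-}$ as a Borel function of $(X_{0-},U_0)$, and $(\alpha_k,z_k,n_k)$ as a Borel function of the data at step $k$. In the nominal run, their joint law with $(X_{0-},W)$ is the original one. After a change on null sets, we have for \emph{all} inputs
\[z_k\in[-\gamma_1,\gamma_2],\qquad|n_k|\le\eta,\qquad\int_0^1n_k\,dU_k=0.\]

Step 2. \emph{The protocol.} Call $(t,x,p)$ \emph{acceptable} if $|x|\le R$ and
\[v(t,x)-2\eta\le p\le w_\tau(t,x)+2\eta.\]
If $(0,X_{0-},Y_{0-})$ is not acceptable, put $p_{-1}=v(0,X_{0-})$, $\kappa=0$ and $a_0=0$, and let $r_0$ be empty. Otherwise put $p_{-1}=Y_{0-}$, and define successively
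\[p_k=p_{k-1}-\int_{t_{k-1}}^{t_k}f(\widehat X_t,\mu_t)\,dt+z_{k-1}\Delta_kB+n_k-\gamma\cdot\alpha_k.\]
If $k<n$, $\alpha_k\in[0,R]^2$ and $(t_k,x_k+[\alpha_k],p_k)$ is acceptable, put $a_k=\alpha_k$ and continue. If not, put $\kappa=k$ and $a_k=(F,F)/(\gamma_1+\gamma_2)$, where
\[F=\big(p_{k-1}-c(x_k-\widehat X_{t_{k-1}})-v(t_k,x_k)\big)^+.\]
Thus the player is released after wasting fuel worth $F$. The instructions are bounded, because $F\le p_{k-1}^+$.

By Proposition \ref{value} and \eqref{lip}, we can choose $r_k$ from a finite list, as a function of $\widehat X_{t_{k-1}}\in[-R,R]$, so that it is empty or starts after $t_k+\tau$, and
\begin{equation}\label{rule}
v^{r_k}(t_k,\widehat X_{t_{k-1}})\ge w_\tau(t_k,\widehat X_{t_{k-1}})-\eta.
\end{equation}
By Lemma \ref{approx}(a) and a finite net, we can choose a bounded $\beta$ that is $\eta$-optimal from $(t_\kappa,x_\kappa)$ when $|x_\kappa|\le R'$, and is zero otherwise. Take $R'$ so large that $\E[(1+|x_\kappa|)\one_{\{|x_\kappa|>R'\}}]\le\eta$ in the nominal run.

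Step 3. \emph{The nominal flow.} Realize the nominal run on the space of the contract. Before $t_\kappa$, the nominal control is $\xi$ sampled on the grid. Hence
\[\int_0^{t_\kappa}|\widehat X_t-X_t|\,dt+\max_{k\le\kappa}|x_k+[\alpha_k]-X_{t_k}|\le Ch|\xi|.\]
The step process with value $z_k$ on $(t_k,t_{k+1}]$ converges to $Z$ in $L^2$, and $M$ is continuous. So $\max_{k\le\kappa}|p_k-Y_{t_k}|\to0$ in probability off $\mathcal B$. It follows that $P(\{\kappa<n\}\setminus\mathcal B)=o_h(1)$.

After release, the conditional expected fuel is at most $C(1+|x_\kappa|)$. Also $|x_\kappa|\le X^*$ up to a term that is $o_h(1)$ in $L^1$. Therefore
\[\hat d\le\eta+C\,\E[(1+X^*)\one_{\mathcal B}]+o_h(1)\le C\eta+o_h(1).\]

Step 4. \emph{The nominal cost.} For any inputs with $B=\sigma W+e$, put
\[\mathcal N_j=\sum_{k\le j}(\sigma z_{k-1}\Delta_kW+n_k),\qquad\omega_h=h+\max_k|\Delta_kW|.\]
For $j\le\kappa$, the definition of $p_k$ gives
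\begin{equation}\label{identity}
\sum_{k<j}\gamma\cdot a_k+\int_0^{t_{j-1}}f(\widehat X_t,\mu_t)\,dt=p_{-1}-p_{j-1}+\mathcal N_{j-1}+\sum_{k<j}z_{k-1}\Delta_ke.
\end{equation}
Moreover $|\mathcal N_j-\mathcal N_{j-1}|\le\eta+C\omega_h$.

In the nominal run, $e=0$ and $\E\mathcal N_\kappa=0$. The running cost on $(t_{\kappa-1},t_\kappa]$ is $o_h(1)$ in mean. Acceptability at step $\kappa-1$, with \eqref{lip} and \eqref{time}, gives
\[\gamma\cdot a_\kappa+v(t_\kappa,x_\kappa)\le p_{\kappa-1}+2\eta+C\omega_h+o_h(1).\]
Using \eqref{identity} with $j=\kappa$, we obtain $\widehat J\le\E p_{-1}+C\eta+o_h(1)$.

Step 5. \emph{Deviations.} Take the inputs given by Lemma \ref{enforce}, and write $j=k^*$. The mean of $p_{-1}$ is the same as in the nominal run. The measurability statements of the lemma, with $\int n_k\,dU_k=0$ and the boundedness of $z_k$ and $n_k$, give $\E\mathcal N_j=o(1)$ as $N\to\infty$.

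Since $z_{k-1}\in[-\gamma_1,\gamma_2]$, we have $z_{k-1}\Delta_ke+c(\Delta_ke)\ge0$. By \eqref{identity} and $f\ge0$, the bracket in \eqref{lower} is therefore at least
\[p_{-1}+\mathcal N_{j-1}+\big(c(\Delta_je)+\Psi-p_{j-1}\big).\]
Note that $c(\Delta_je)\ge c(x_j-\widehat X_{t_{j-1}})-C\omega_h$.

If $\Psi=\gamma\cdot a_\kappa+v(t_\kappa,x_\kappa)$, the definition of $F$ gives $c(\Delta_je)+\Psi\ge p_{j-1}-C\omega_h$. If $\Psi=v^{r_j}(t_j,x_j)$, then \eqref{lip}, \eqref{rule} and acceptability at step $j-1$ give
\[c(\Delta_je)+\Psi\ge w_\tau(t_j,\widehat X_{t_{j-1}})-\eta-C\omega_h\ge p_{j-1}-3\eta-C\omega_h-o_h(1).\]
If the initial triple was not acceptable, then $c(\Delta_0e)+\Psi\ge p_{-1}$ directly by \eqref{lip}.

Hence the right side of \eqref{lower} is at least $\E p_{-1}-C\eta-o_h(1)-o(1)$. With Steps 3 and 4, this proves \eqref{goal} for small $h$.
\end{proof}

\subsection{Proof of Theorem \ref{critical}}

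Under (A3) we have $\bar f<\infty$, and the dynamics do not involve $\mu$. Put $\Gamma(\xi)=\E[\int_0^Tg(X_t)dt+\gamma\cdot\xi_T]$. The compactness argument of Lemma \ref{approx}(b) gives a minimizer $\xi^*$ of
\[\Gamma(\xi)+\frac12\int_0^T\|\Law(X_t)\|_\psi^2\,dt\]
among controls from $(0,\lambda)$. Let $\mu^*$ be its flow of laws. Replacing $\xi^*$ by another control with a small probability shows that $\xi^*$ is optimal against $\mu^*$. So $\mu^*$ is an MFG equilibrium. If $\mu'$ is another one, adding the two optimality inequalities gives $\int\|\mu^*_t-\mu'_t\|_\psi^2dt\le0$, as in \cite{LL}. This proves uniqueness.

\begin{proof}[Proof of a)]
Let $\beta$ be the feedback obtained from Lemma \ref{approx}(a) applied to $\xi^*$, and let $\mu^\beta$ be its flow of laws. Let $Q^i$ be the law of the states when player $i$ uses $\beta(t,X^i_t)$ from the start. Fix $t\in(0,T)$ and $\omega\in\R$, and note that $t<\tau$.

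Under $Q^i$, the state $X^i$ is a strong solution driven by the noise of player $i$ alone. So \eqref{hide1} applies with $\ell=t$ to the real and imaginary parts of $H^i_u=\E^{Q^i}[e^{\mathrm i\omega X^i_t}|\F_u]$. The variables $H^i_0$ are i.i.d. Hence
\[\avg\zeta^ie^{\mathrm i\omega X^i_t}\to\int e^{\mathrm i\omega x}\mu^\beta_t(dx)\quad\text{in }L^1(P).\]
Multiply by $\hat\psi(\omega)\int e^{-\mathrm i\omega y}m^N_t(dy)$, take expectations, and integrate in $\omega$. This gives
\[\avg\E^{Q^i}\int\psi(X^i_t-y)\,m^N_t(dy)=\E\langle m^N_t,\mu^\beta_t\rangle+o(1).\]
By dominated convergence in $t$, the averaged NE inequality becomes
\[\avg\Gamma(\xi^i)+\E\int_0^T\langle m^N_t,m^N_t\rangle dt\le\Gamma(\xi^*)+\E\int_0^T\langle m^N_t,\mu^*_t\rangle dt+C\eta+o(1).\]
On the other hand, the optimality of $\xi^*$ against $\mu^*$ gives
\[\Gamma(\xi^*)+\int_0^T\langle\mu^*_t,\mu^*_t\rangle dt\le\avg\Gamma(\xi^i)+\E\int_0^T\langle m^N_t,\mu^*_t\rangle dt.\]
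Add the two inequalities, and let $N\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of b)]
Fix $t_0\in(0,T-\tau)$. For $z>0$, let $\mu^z$ be $\mu^*$ translated by $z$ on $[0,t_0)$, and equal to $\mu^*$ afterwards. These flows are distinct. We show that they are $\tau$-equilibria for small $z$. Let $v,v^z,w^z_\tau$ denote the value functions for $\mu^*$ and $\mu^z$. Then $|v^z-v|\le Cz$, and $v^z=v$ for $t\ge t_0$.

Expanding $\|\delta_x-m\|^2_\psi\ge0$ gives
\[\psi(0)-\int\psi(x-y)\,m(dy)\ge\tfrac12\big(\psi(0)-\|m\|^2_\psi\big).\]
The right side is nonnegative, and positive unless $m$ is a Dirac mass. The measures $\mu^*_t$ cannot be Dirac masses for a.e.\ $t$ in an interval. Otherwise two independent copies of the state would agree there, and the difference of their Brownian motions would have finite variation. Taking the environment $m_u=\delta_{X_u}$ after time $t+\tau$ in the definition of $V^+$, we obtain
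\[w^z_\tau(t,x)\ge v^z(t,x)+\delta_0\quad\text{for }t\le t_0,\qquad\delta_0:=\frac12\int_{t_0+\tau}^T\big(\psi(0)-\|\mu^*_u\|_\psi^2\big)du>0.\]

Apply parts c) and a) of the Main Theorem to a velocity sequence with $\tau=\infty$. They show that $\mu^*$ has $\eta$-contracts with $|Y_t-v(t,X_t)|\le\eta$ outside $\mathcal B$. Modify such a contract by adding a jump $z$ at time $0$, the rate $b_0(X)-b_0(X+z)$ on $[0,t_0)$, and a jump $-z$ at $t_0$. The new state $X'$ equals $X+z$ on $[0,t_0)$ and $X$ afterwards. Against $\mu^z$, the accumulated cost changes by at most $Cz$, pathwise.

Keep $Z$ and $M$, and start from $Y'_{0-}=Y_{0-}+Kz$, where $K$ is a large constant. At time $t_0$, add equal jumps to $\xi^+$ and $\xi^-$ so that $Y'=Y$ from then on. Before $t_0$ and outside $\mathcal B$,
\[v^z(t,X'_t)-\eta\le Y'_t\le v^z(t,X'_t)+\eta+(K+C)z.\]
If $z\le1$ and $(K+C)z\le\delta_0$, this is a $2\eta$-contract for $\mu^z$. Part a) of the Main Theorem gives $\mu^z\in\mathcal L$.
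\end{proof}

\section{Conclusion and discussion}

Under (A1)--(A2), and apart from the case $\tau=T$ with $\bar f\equiv\infty$, the deterministic limits of approximate closed-loop NEs are determined by the delay $\tau$. An MFG equilibrium with controls of finite variation is a limit at every velocity scale. When $\theta_N$ stays below a fixed fraction of $\sigma\sqrt{2\log N/T}$, there are no other deterministic limits. At higher velocities the MFG still describes the last $\tau$ units of time, while the earlier behavior is described by parts a) and b) of the Main Theorem. In particular, under (A3), a game with a unique MFG equilibrium has a continuum of limits when controls of finite variation are allowed.

Several questions are not settled here. We have not characterized random limits, although Theorem \ref{critical} a) rules them out in its setting. The necessary conditions apply to exact NEs, and to Markovian NEs of bounded velocity, but the profiles that we construct are approximate and path dependent. The limits of exact or subgame perfect equilibria may form a smaller set. Finally, the profiles in part b) have no uniform bound on their costs, and it would be of interest to describe the limits under such a bound.

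\end{document}
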